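\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cO{\mathcal O}
\def\eps{\epsilon}

\title{The rational degree of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every normalized ReLU network of width $m$ and depth $k$ is shown to be $\eps$-close to a rational function of degree $m^{k-1}\,\cO(1+\ln(1/\eps)/k)^{2k}$. For each fixed depth and a wide range of widths, this degree is also shown to be necessary, up to a power of $\ln\ln(1/\eps)$. Thus the cost $\ln(1/\eps)^2$ of approximating one ReLU must be paid again in every layer, and it multiplies the cost of the width. If degree is measured in each variable separately, and width is replaced by a count of paths, the two bounds agree up to a constant factor per layer.
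\end{abstract}

\section{Overview}

\citet{tel17} proved that networks with the ReLU activation $\sigma(x):=\max\{0,x\}$ can be converted into rational functions, and back, at a cost polylogarithmic in the accuracy. This paper determines the cost of the first conversion.

Call a network \emph{normalized} if each node computes $z\mapsto\sigma(a^\top z+b)$ with $\|a\|_1+|b|\le1$. For a normalized network with $k$ layers of at most $m$ nodes, the proof of part 2 of Telgarsky's Theorem 1.1 gives an $\eps$-approximation of degree
\begin{equation}\label{eq:old}
\cO\big(m\ln(k/\eps)^2\big)^k .
\end{equation}
(The printed statement has $\ln(k/\eps)^k$ in place of $\ln(k/\eps)^{2k}$. The latter is what the proof yields, and is the form used by \citet{hsu}.) Sawtooth functions explain the power of $m$, and a single ReLU explains one factor $\ln(1/\eps)^2$. Neither example says whether the other $2k-2$ logarithms are needed.

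\subsection{Main results}

All approximations are uniform over $[-1,1]^d$. The bounds are governed by the logarithmic accuracy \emph{per layer},
\[
\Lambda:=1+\frac{\ln(1/\eps)}{k}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all integers $m,k\ge1$ and all $\eps\in(0,1]$.
\begin{enumerate}
\item Every normalized network with at most $k$ layers of at most $m$ nodes is $\eps$-close to a rational function of degree at most
\[
m^{k-1}(C\Lambda)^{2k}.
\]
\item Suppose $\Lambda\ge C$ and $(C\ln\Lambda)^{k-1}\le m\le e^{\Lambda/C}$. Then there is such a network, with at most $(C\ln\Lambda)^{k-1}$ inputs, for which every $\eps$-close rational function has degree at least
\[
\frac{m^{k-1}\Lambda^{2k}}{(C\ln\Lambda)^{k(k+1)/2}}.
\]
\end{enumerate}
\end{theorem}

Part 1 replaces $\ln(k/\eps)$ in \eqref{eq:old} by $\Lambda$. At $\eps=2^{-k}$, for example, the degree drops from $\cO(mk^2)^k$ to $\cO(m)^k$. For fixed $k$, and widths in the stated range, the two parts give the worst-case degree as
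\[
m^{k-1}\ln(1/\eps)^{2k-o(1)}.
\]
In particular, taking the smallest permitted $m$ shows that the bound with $\ln(k/\eps)^k$ fails at every depth, so no other proof can recover it.

The remaining power of $\ln\Lambda$ disappears under a finer accounting. Define the \emph{coordinate degree} of a rational function as its largest degree in a single variable. Define the \emph{path number} of a network as the largest number of directed paths from a single input to the output.

\begin{theorem}\label{thm:paths}
There is an absolute constant $C$ such that the following hold for all integers $k\ge2$, $P\ge1$ and all $\eps\in(0,1]$.
\begin{enumerate}
\item Every normalized network with $k$ layers and path number at most $P$ is $\eps$-close to a rational function of coordinate degree at most $P(C\Lambda)^{2k}$.
\item If $\Lambda\ge C$ and $P\le e^{k\Lambda/C}$, then some such network requires coordinate degree at least $P(\Lambda/C)^{2k}$.
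\end{enumerate}
\end{theorem}

In this setting, both the exponent $2k$ and the division by $k$ inside $\Lambda$ are sharp.

\subsection{Auxiliary results}

For $k\ge2$, neither restriction on $m$ in Theorem~\ref{thm:main} can simply be dropped. Replacing each ReLU with a polynomial of degree $\cO(k/\eps)$ gives degree $\cO(k/\eps)^k$ at any width, so $m$ cannot be arbitrarily large. At the other extreme, a small network pays the factor $\ln(1/\eps)^2$ only once. The following elementary observation is included to make that point quantitative.

\begin{proposition}\label{prop:small}
A normalized network with $k$ layers and $N$ nodes in total is $\eps$-close to a rational function of degree $\cO(2^N\ln(2k/\eps)^2)$.
\end{proposition}

A hard network of fixed depth therefore needs $\Omega(\ln\ln(1/\eps))$ nodes. With two layers, this many suffice. The proof below shows that
\[
\sigma\big(\sigma(y)-\sigma(t_1)-\dots-\sigma(t_g)\big),
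\]
for some $g=\cO(\ln\ln(1/\eps))$, requires degree $\Omega(\ln(1/\eps)^4/\ln\ln(1/\eps))$.

The upper bounds also extend to larger weights. If every node of $f$ has $\|a\|_1+|b|\le W$, where $W\ge1$, then $W^{-k}f$ is computed by a normalized network. The bounds thus hold for $f$ with $\Lambda+\ln W$ in place of $\Lambda$.

\subsection{Related work}

\citet{newman} showed that approximating $|x|$ takes degree $\Theta(\ln(1/\eps)^2)$, which is the case $k=1$ of Theorem~\ref{thm:main}; \citet{stahl} found the exact asymptotics. Both halves of Newman's argument are used here. Section~\ref{sec:upper} modifies his product over geometric scales, and part 1 of Lemma~\ref{lem:zeros} is a localized version of the integral estimate behind his lower bound. Part 2 of that lemma is a real-variable form of Jensen's formula.

Substituting a rational approximation for each gate goes back to work on threshold circuits \citep{ps,brs}, and is also how \eqref{eq:old} is proved. \citet{bnt} improved Telgarsky's theorem in a different measure: they approximate a ReLU network by a rational \emph{network} of size $\cO(mk\ln\ln(k/\eps))$. \citet{tt} continue this comparison for other activations. These results count the parameters of a composition, whereas the subject here is its degree. Multivariate rational approximation of piecewise smooth functions has been studied by \citet{dy} and \citet{bhh}; Proposition~\ref{prop:small} uses the familiar device of gluing pieces with rational cutoff functions.

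The upper bound uses coarse estimates of a quantity many times and fine estimates few times. This principle is borrowed from multilevel Monte Carlo \citep{giles}, which \citet{swb} apply recursively to nested expectations.

On the side of lower bounds, the use of sawtooth maps to multiply complexity follows \citet{tel16,tel17}. \citet{sherstov} proved that the rational-function construction for conjunctions of Boolean functions is essentially optimal, a conclusion similar in spirit to the present one. The main new ingredient here is Lemma~\ref{lem:sum}, which allows Newman's lower bound to be multiplied across layers.

\subsection{Further notation}

Networks are layered. The first layer reads the inputs, each later layer reads the preceding one, and the last layer is a single output node. Edges of weight zero are deleted. Since outputs are nonnegative, a network can be padded to exactly $k$ layers with nodes $z\mapsto\sigma(z)$. The \emph{pre-activation} of a node is the argument of its ReLU; in a normalized network it lies in $[-1,1]$.

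``The cube'' means $[-1,1]^d$ in the relevant dimension. A rational function is a ratio $p/q$ of real polynomials with $q>0$ on the cube, and its degree is $\max\{\deg p,\deg q\}$. The denominators constructed in the upper bounds are positive on all of $\R^d$.

\section{Approximating ReLU networks at many scales}\label{sec:upper}

This section proves part 1 of Theorems~\ref{thm:main} and~\ref{thm:paths}.

\subsection{Newman polynomials with inexact inputs}

Newman's product has factors at each scale $2^{-s}$, whose task is to detect the sign of $z$ when $|z|\approx2^{-s}$. Fine scales need few factors, because a mistake there barely changes $\sigma(z)$. Coarse scales need many factors, but these can be fed a coarse estimate of $z$.

Given an integer $n\ge1$, set $\mu_s:=n+1-s$ and $\delta_s:=2^{-s-5-\mu_s/2}$ for $s=0,\dots,n$. For $w=(w_0,\dots,w_n)$, define
\[
\Pi(w):=\prod_{s=0}^n\big(1+(1+2^sw_s)^2\big)^{\mu_s},
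\qquad
H(w):=\frac{\Pi(w)}{\Pi(w)+\Pi(-w)}\in(0,1).
\]

\begin{lemma}\label{lem:newman}
If $|z|\le1$ and $|w_s-z|\le\delta_s$ for all $s$, then
\[
|z|\cdot\big|H(w)-\mathbf 1[z>0]\big|\le2^{-n}
\qquad\text{and}\qquad
|w_nH(w)-\sigma(z)|\le2^{1-n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Both it and the degree count below use the estimate
\begin{equation}\label{eq:sum}
\sum_{\mu\ge1}\mu\,2^{-\theta\mu/2}=\frac1{4\sinh^2(\theta\ln(2)/4)}\le\frac9{\theta^2}
\qquad(\theta>0).
\end{equation}

\subsection{Proof of part 1 of Theorems~\ref{thm:main} and~\ref{thm:paths}}

Fix a set $J$ of inputs, and let $\deg_J$ denote total degree in those variables. For a node $v$ in the first layer, let $P_v:=1$ if $v$ reads an input in $J$, and $P_v:=0$ otherwise. For a later node, let $P_v$ be the sum of $P_u$ over its parents $u$. The induction treats all accuracies at once.

\begin{lemma}\label{lem:induct}
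Let $\theta\in(0,1]$ and $K:=6912/\theta^2$. For each node $v$ in layer $i$ of a normalized network and each $\delta\in(0,1]$, the output of $v$ is $\delta$-close to a rational function $R$ with $\deg_JR\le P_vK^i\delta^{-\theta}$.
\end{lemma}

\begin{proof}
Let $z$ be the pre-activation of $v$. For each $\eta\in(0,1]$ there is a rational function $z_\eta$ with
\[
|z_\eta-z|\le\eta\ \text{ on the cube},\qquad \deg_Jz_\eta\le P_vK^{i-1}\eta^{-\theta}.
\]
Indeed, for $i=1$ take $z_\eta=z$. For $i>1$, substitute the $\eta$-approximations of the parents given by induction. The error is at most $\|a\|_1\eta\le\eta$, and passing to a common denominator adds the degrees.

Choose $n\ge1$ with $2^{1-n}\le\delta<2^{2-n}$, and let $R:=w_nH(w)$ with $w_s:=z_{\delta_s}$. By Lemma~\ref{lem:newman}, $|R-\sigma(z)|\le\delta$.

The numerator and denominator of $w_nH(w)$ have degree at most $3\mu_s$ in $w_s$. Write $z_{\delta_s}=p_s/q_s$ and multiply both by $\prod_sq_s^{3\mu_s}$, which keeps the denominator positive. Since $\delta_s=2^{-n-6+\mu_s/2}\ge\delta\,2^{-8+\mu_s/2}$, the estimate \eqref{eq:sum} gives
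\[
\deg_JR\le\sum_s3\mu_s\deg_Jz_{\delta_s}
\le3\cdot2^8\,P_vK^{i-1}\delta^{-\theta}\sum_{\mu\ge1}\mu\,2^{-\theta\mu/2}
\le P_vK^i\delta^{-\theta}.\qedhere
\]
\end{proof}

Apply the lemma to the output node $v$, with $\delta=\eps$ and $\theta=1/\Lambda$. Then $\eps^{-\theta}\le e^k$, so $\deg_JR\le P_v(138\Lambda)^{2k}$. The construction of $R$ does not depend on $J$. When $J$ contains all inputs, $P_v\le m^{k-1}$. When $J$ is a single input, $P_v$ is at most the path number. This proves both upper bounds. \qed

\section{Forcing rational functions to have many zeros}\label{sec:lower}

This section proves part 2 of Theorems~\ref{thm:main} and~\ref{thm:paths}. The plan is to show that whenever $p/q$ approximates the network, a polynomial built from $p$ and $q$ has many complex zeros on a random axis-parallel line. Each added layer multiplies the expected number of zeros.

Throughout, $\lambda\ge20$ is an integer and $\beta:=e^{-\lambda}$. Note that $2\lambda^5\beta\le1$. In the end $\lambda$ will be proportional to $\Lambda$.

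\subsection{Counting zeros on a line}

For a nonzero univariate polynomial $Q$, define the weighted zero count
\[
\nu(Q):=\sum_{\zeta:\,Q(\zeta)=0}\frac1{\max\{1,|\zeta|\}}\le\deg Q.
\]
Let $Z(Q;c,\rho)$ be the number of zeros with $|\zeta-c|\le\rho$. Zeros are complex and are counted with multiplicity. A random variable $\xi$ has \emph{scale} $j\ge0$ if $\ln\xi$ is uniform on $[-(j+1)\lambda,-j\lambda]$; thus $\xi\in[\beta^{j+1},\beta^j]$.

\begin{lemma}\label{lem:zeros}
Let $Q$ be a nonzero univariate polynomial, and let $c\in[-1,1]$.
\begin{enumerate}
\item If $\xi$ has any scale $j\ge0$, then
\[
\left|\E\ln\frac{|Q(\xi)|}{|Q(-\xi)|}\right|\le\frac{8\nu(Q)}\lambda.
\]
\item If $\xi$ has scale $3$, then
\[
\lambda Z(Q;c,\beta^5)-\frac{16\nu(Q)}\lambda
\le\E\ln\frac{|Q(c+\xi)|}{|Q(c+\beta\xi)|}
\le\lambda Z(Q;c,\beta^3)+\frac{16\nu(Q)}\lambda.
\]
\item If $0<\rho\le1$, then $\nu\big(x\mapsto Q(c+\beta\rho x)\big)\le Z(Q;c,\rho)+2\beta\nu(Q)$.
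\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:lower}, treats one zero at a time.

From now on, a \emph{line} is a map $\ell(s)=(x_1,\dots,x_{j-1},s,x_{j+1},\dots,x_d)$ whose frozen coordinates lie in $[-1,1]$. A \emph{witness} for $F:\R^d\to[0,\infty)$ is a product $Q=pq$ of two polynomials, both positive on the cube, such that
\[
F\le p/q\le F+\beta^2\quad\text{on the cube}.
\]
Call $F$ \emph{$D$-hard} if there is a random line $\ell$ with $\E\,\nu(Q\circ\ell)\ge D$ for every witness $Q$. The distribution of $\ell$ may not depend on $Q$. In this language, Newman's lower bound reads as follows.

\begin{lemma}\label{lem:base}
The function $\sigma$ is $\lambda^2/8$-hard.
\end{lemma}

\begin{proof}
Let $pq$ be a witness and let $\xi$ have scale $0$. The ratio $p/q$ is at least $\beta$ at $\xi$ and at most $\beta^2$ at $-\xi$. By part 1 of Lemma~\ref{lem:zeros},
\[
\lambda\le\E\ln\frac{p(\xi)}{p(-\xi)}-\E\ln\frac{q(\xi)}{q(-\xi)}\le\frac{8\nu(pq)}\lambda.\qedhere
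\]
\end{proof}

\subsection{Multiplying the number of zeros}

Say that $G:\R^{d'}\to\R$ has \emph{gain} $\gamma$ if there are a random affine map $\alpha:[-1,1]\to[-1,1]^{d'}$ and a random line $\ell$ such that
\begin{itemize}
\item $G(\alpha(x))=x$ for all $x\in[-1,1]$, and
\item $\E\,\nu(Q\circ\ell)\ge\gamma\,\E\,\nu(Q\circ\alpha)$ for every polynomial $Q$ that is positive on the cube.
\end{itemize}
Let $F[G]$ be the function obtained by replacing each input of $F$ with a copy of $G$ on its own block of variables.

\begin{lemma}\label{lem:compose}
If $F$ is $D$-hard and $G$ has gain $\gamma$, then $F[G]$ is $\gamma D$-hard.
\end{lemma}

\begin{proof}
Draw the random line for $F$, with direction $j$ and frozen coordinates $(x_i)_{i\ne j}$. Independently, draw independent copies $\alpha_1,\dots,\alpha_d$ of $\alpha$.

Let $Q$ be a witness for $F[G]$. For every choice of the maps $\alpha_i$, the polynomial $Q(\alpha_1(x_1),\dots,\alpha_d(x_d))$ is a witness for $F$. Let $Q'$ be the polynomial in the variables of block $j$ obtained from $Q$ by freezing each other block $i$ at $\alpha_i(x_i)$. Hardness of $F$, averaged over the maps, gives $\E\,\nu(Q'\circ\alpha_j)\ge D$.

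Now $Q'$ is positive on the cube, and conditionally on $j$ and the frozen blocks, $\alpha_j$ is distributed as $\alpha$. Hence $\E\,\nu(Q'\circ\ell)\ge\gamma D$, where $\ell$ is an independent copy of the line for $G$. The frozen blocks together with $\ell$ form a line for $F[G]$ whose distribution does not depend on $Q$.
\end{proof}

Two functions with large gain will be used. The first is a sawtooth, and it supplies the power of $m$. For an integer $1\le M\le e^\lambda$, let $c_l:=(l-1)\beta$ for $l=1,\dots,M$. Define $T_M(x):=\beta^{-3}(x-c_l)$ when $|x-c_l|\le\beta^3$. Interpolate affinely between these intervals, and extend the first and last pieces to the rest of $\R$.

\begin{lemma}\label{lem:saw}
The function $T_M$ has gain $M/3$.
\end{lemma}

\begin{proof}
Take $\alpha(x):=c_l+\beta^3x$ with $l$ uniform, and let $\ell$ be the identity. The discs of radius $\beta^2$ around the points $c_l$ are disjoint and lie in the unit disc. Summing part 3 of Lemma~\ref{lem:zeros} over $l$, with $\rho=\beta^2$, gives
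\[
M\,\E\,\nu(Q\circ\alpha)\le\nu(Q)+2M\beta\nu(Q)\le3\nu(Q).\qedhere
\]
\end{proof}

The second function supplies the logarithms.

\begin{lemma}\label{lem:sum}
Let $1\le h<g\le\lambda^2$ be integers with $\binom gh\ge\lambda^2$. Then
\[
G(y,t_1,\dots,t_g):=\beta^{-6}\Big(\sigma(y)-\sum_{u=1}^g\sigma(t_u)\Big)
\]
has gain $\lambda^2/(51h)$.
\end{lemma}

The idea is a dichotomy. Suppose $Q(\cdot,t)$ has zeros very near $\sum_u\sigma(t_u)$, and then make the negative coordinates of $t$ positive. If the zeros stay where they were, then $\lambda^2$ different sign patterns leave their zeros at different places on one line. If they leave, then $\ln Q$ changes by about $\lambda$ per zero under $h$ sign flips. By part 1 of Lemma~\ref{lem:zeros}, this takes about $\lambda^2$ times as many zeros in the flipped variables.

\begin{proof}
Fix a family $\mathcal I$ of exactly $\lambda^2$ subsets of $\{1,\dots,g\}$, each of size $h$. Draw independently a uniform $I\in\mathcal I$, numbers $r_1,\dots,r_g$ of scale $1$, and $\xi$ of scale $3$. Put
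\[
S_I:=\sum_{u\notin I}r_u\in[\beta^2,\lambda^2\beta].
\]
Write $I=\{u_1<\dots<u_h\}$. For $i=0,\dots,h$, let $t^i$ be the vector $r$ with coordinates $u_{i+1},\dots,u_h$ negated. Thus $\sum_u\sigma(t^0_u)=S_I$ and $t^h=r$. The map
\[
\alpha(x):=(S_I+\beta^6x,\;t^0)
\]
sends $[-1,1]$ into the cube, with positive first coordinate, and so $G(\alpha(x))=x$.

Let $Q$ be positive on the cube, and define
\[
V_i:=\E\ln\frac{Q(S_I+\xi,\,t^i)}{Q(S_I+\beta\xi,\,t^i)},
\qquad
A_i:=\E\,\nu\big(Q(\cdot,t^i)\big).
\]
The points appearing in $V_i$ lie in the cube, so all these expectations are finite.

\emph{Step 1: before the flips.} Condition on $(I,r)$, and apply parts 3 and 2 of Lemma~\ref{lem:zeros} to $Q(\cdot,t^0)$, with $c=S_I$ and $\rho=\beta^5$. This gives
\begin{equation}\label{eq:step1}
\lambda\,\E\,\nu(Q\circ\alpha)\le V_0+\Big(\frac{16}\lambda+2\lambda\beta\Big)A_0\le V_0+\frac{17A_0}\lambda.
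\end{equation}

\emph{Step 2: one flip.} Fix $i\in\{1,\dots,h\}$. Consider the two lines in the direction of $t_{u_i}$ through $(S_I+\xi,t^i)$ and $(S_I+\beta\xi,t^i)$. Let $B_i$ and $B_i'$ be the expected values of $\nu$ for the restrictions of $Q$ to these lines.

Condition on $I$, on $\xi$, and on all $r_u$ with $u\ne u_i$. This fixes both lines, because $S_I$ does not involve $r_{u_i}$. Passing from $t^{i-1}$ to $t^i$ moves from $-r_{u_i}$ to $r_{u_i}$ along each line, and $r_{u_i}$ still has scale $1$. Part 1 of Lemma~\ref{lem:zeros} yields
\begin{equation}\label{eq:step2}
V_{i-1}-V_i\le\frac{8(B_i+B_i')}\lambda.
\end{equation}

\emph{Step 3: after the flips.} Let $\mathcal E$ be the event, determined by $r$, that $|S_{I'}-S_{I''}|\le2\beta^3$ for some distinct $I',I''\in\mathcal I$. Each such difference contains some $r_u$ with coefficient $\pm1$, and the density of $r_u$ is at most $1/(\lambda\beta^2)$. Therefore
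\[
\Pr[\mathcal E]\le\frac{\lambda^4}2\cdot\frac{4\beta}\lambda\le\lambda^{-2}.
\]
Also $\Pr[\mathcal E]>0$, since $\mathcal E$ occurs when the $r_u$ are nearly equal. Set $A_*:=\E[\nu(Q(\cdot,r))\mid\mathcal E]$.

The polynomial $Q(\cdot,r)$ does not depend on $I$. The $\lambda^2$ discs of radius $\beta^3$ around the possible values of $S_I$ lie in the unit disc, and they are disjoint unless $\mathcal E$ occurs. Averaging first over $I$ and then over $r$ gives
\[
\E\,Z\big(Q(\cdot,r);S_I,\beta^3\big)\le\lambda^{-2}A_h+\Pr[\mathcal E]A_*\le\lambda^{-2}(A_h+A_*).
\]
By the upper bound in part 2 of Lemma~\ref{lem:zeros},
\begin{equation}\label{eq:step3}
V_h\le\frac{17A_h+A_*}\lambda.
\end{equation}

Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3},
\[
\lambda^2\,\E\,\nu(Q\circ\alpha)\le17A_0+17A_h+A_*+8\sum_{i=1}^h(B_i+B_i').
\]
Each of $A_0,A_h,A_*,B_i,B_i'$ has the form $\E\,\nu(Q\circ\ell')$ for a random line $\ell'$ whose distribution does not depend on $Q$. Their coefficients sum to $35+16h\le51h$. Take $\ell$ to be the mixture of these lines with probabilities proportional to the coefficients.
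\end{proof}

\subsection{Proof of part 2 of Theorems~\ref{thm:main} and~\ref{thm:paths}}

Since $\sigma\circ T_M$ is a univariate piecewise affine function, $G[T_M]$ is a linear combination of one layer of ReLUs. Both gains can therefore be collected in every layer. Starting from Lemma~\ref{lem:base} and then normalizing gives the next lemma, whose proof is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:network}
Let $g,h$ be as in Lemma~\ref{lem:sum}, and let $m_1,\dots,m_{k-1}\in[1,e^\lambda]$ be integers. There is a normalized network with $k$ layers, $(g+1)^{k-1}$ inputs, at most $(g+1)^im_i$ nodes in layer $k-i$, and path number at most $\prod_im_i$, with the following property. If $0<\eps\le e^{-14k\lambda}$, then every $\eps$-close rational function has coordinate degree at least
\[
\frac{\lambda^2}{16}\prod_{i=1}^{k-1}\frac{m_i\lambda^2}{459h}.
\]
\end{lemma}

Set $\lambda:=\lfloor(\Lambda-1)/14\rfloor$, so that $\eps\le e^{-14k\lambda}$. For $C$ large, the assumption $\Lambda\ge C$ gives $\lambda\ge\max\{20,\Lambda/15\}$.

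For Theorem~\ref{thm:main}, take $h:=\lceil2\log_2\lambda\rceil$ and $g:=2h$. Then $\binom gh\ge2^h\ge\lambda^2$, while $g\le\lambda^2$ and $g+1\le6\ln\Lambda$. Take $m_i:=\lfloor m/(g+1)^i\rfloor$. The assumptions on $m$ give $1\le m_i\le e^\lambda$, and hence also $m_i\ge m/(2(g+1)^i)$. The network has width at most $m$. Total degree is at least coordinate degree, so it requires degree at least
\[
\frac{m^{k-1}\lambda^{2k}}{16\,(918h)^{k-1}(g+1)^{k(k-1)/2}}
\ge\frac{m^{k-1}\Lambda^{2k}}{(C\ln\Lambda)^{k(k+1)/2}}.
\]

For Theorem~\ref{thm:paths}, take $h:=1$, $g:=\lambda^2$, and $m_i:=\lfloor P^{1/(k-1)}\rfloor\le e^{2\Lambda/C}\le e^\lambda$. Then $2^{1-k}P\le\prod_im_i\le P$. The coordinate degree is thus at least $P\lambda^{2k}/(16\cdot918^{k-1})\ge P(\Lambda/C)^{2k}$. \qed

\section{Open problems}

\begin{enumerate}
\item At fixed depth, the bounds of Theorem~\ref{thm:main} differ by a power of $\ln\ln(1/\eps)$. Can this gap be closed?
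\item The hard network branches $g+1$ ways in each layer, so part 2 of Theorem~\ref{thm:main} does not cover networks whose depth is large compared with $\ln m$. How does the degree of such networks pass between part 1 and Proposition~\ref{prop:small}?
\item The lower bound inspects the approximation on a set of very small volume. Is the exponent $2k$ still necessary for approximation in $L_1$?
\end{enumerate}

\appendix

\section{Deferred material from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:newman}]
The second inequality follows from the first, because $0<H<1$ and $|w_n-z|\le2^{-n}$. The first is trivial when $|z|\le2^{-n}$. Since $H(-w)=1-H(w)$, it suffices to treat $z>2^{-n}$. Choose $j\in\{0,\dots,n-1\}$ with $2^jz\in[1/2,1]$.

The function
\[
\phi(u):=\ln\big(1+(1+u)^2\big)-\ln\big(1+(1-u)^2\big)
\]
is $2$-Lipschitz, nonnegative for $u\ge0$, and at least $\ln2$ on $[1/2,1]$. Using \eqref{eq:sum} with $\theta=1$,
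\[
\ln\frac{\Pi(w)}{\Pi(-w)}=\sum_s\mu_s\phi(2^sw_s)
\ge\mu_j\ln2-2\sum_s\mu_s2^s\delta_s
\ge\mu_j\ln2-\frac9{16}\ge(\mu_j-1)\ln2.
\]
Hence $z(1-H(w))\le2^{-j}\,2^{1-\mu_j}=2^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $n:=\lceil\log_2(2k/\eps)\rceil$. The function $H_1(z):=H(z,\dots,z)$ has degree at most $(n+1)(n+2)$.

Evaluate the network randomly, layer by layer: a node with pre-activation $z$ outputs $z$ with probability $H_1(z)$, and $0$ otherwise. All values remain in $[-1,1]$. By Lemma~\ref{lem:newman}, given $z$, the expected distance of this output from $\sigma(z)$ is at most $2^{-n}$. By induction, every node in layer $i$ has expected error at most $i2^{-n}$. The expected output of the network is therefore $\eps$-close to the true output.

This expectation is a sum over the $2^N$ outcomes. Each term is an affine function times one factor $H_1(z)$ or $1-H_1(z)$ per node, where $z$ is an affine function of the input determined by the earlier choices. The $j$th node has $2^{j-1}$ possible histories. A common denominator is thus a product of $2^N-1$ denominators of the functions $H_1(z)$, and the degree is at most $1+2^N(n+1)(n+2)$.
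\end{proof}

\section{Deferred material from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
A variable $\xi$ of any scale has density $1/(\lambda\xi)$ on a subinterval of $(0,1]$. Fix $\zeta\in\mathbb C$, and put $u:=\min\{|\zeta|,\xi\}/\max\{|\zeta|,\xi\}$. For either sign, the triangle inequality gives
\[
\big|\ln|\zeta\pm\xi|-\ln\max\{|\zeta|,\xi\}\big|\le-\ln(1-u).
\]
For $0\le v\le1$,
\[
\int_0^v-\ln(1-u)\,\frac{du}u=\sum_{i\ge1}\frac{v^i}{i^2}\le2v.
\]
Splitting the range of $\xi$ at $|\zeta|$ shows that $\E[-\ln(1-u)]\le4/\lambda$. If $|\zeta|>1$, then $u=\xi/|\zeta|\le1/|\zeta|$, and the bound improves to $2/(\lambda|\zeta|)$.

Write $Q(x)=a\prod_\zeta(x-\zeta)$ and $U_Q(\xi):=\ln|a|+\sum_\zeta\ln\max\{|\zeta|,\xi\}$. Summing over the zeros,
\begin{equation}\label{eq:potential}
\E\,\big|\ln|Q(\pm\xi)|-U_Q(\xi)\big|\le\frac{4\nu(Q)}\lambda.
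\end{equation}
Using both signs proves part 1.

For the other parts, let $Q_c(x):=Q(c+x)$. Since $\max\{1,|\zeta|\}\le2\max\{1,|\zeta-c|\}$, it follows that $\nu(Q_c)\le2\nu(Q)$.

If $\xi$ has scale $3$, then $\beta\xi$ has scale $4$. By \eqref{eq:potential} for $Q_c$, the expectation in part 2 is within $16\nu(Q)/\lambda$ of
\[
\E\sum_\zeta\ln\frac{\max\{|\zeta-c|,\xi\}}{\max\{|\zeta-c|,\beta\xi\}}.
\]
Each summand lies in $[0,\lambda]$. It equals $\lambda$ if $|\zeta-c|\le\beta^5$, and vanishes if $|\zeta-c|>\beta^3$. This proves part 2.

In part 3, a zero with $|\zeta-c|\le\rho$ contributes at most $1$ to the left side. Any other zero contributes
\[
\frac{\beta\rho}{|\zeta-c|}\le\frac{\beta}{\max\{1,|\zeta-c|\}},
\]
and these contributions total at most $\beta\nu(Q_c)\le2\beta\nu(Q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Let $M_i:=\lceil m_i/3\rceil$, and define
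\[
F_1:=\sigma,\qquad F_{i+1}:=\big(F_i[G]\big)[T_{M_i}].
\]
By Lemmas~\ref{lem:base}, \ref{lem:compose}, \ref{lem:saw} and~\ref{lem:sum}, the function $F_k$ is $D$-hard with
\[
D:=\frac{\lambda^2}8\prod_{i=1}^{k-1}\Big(\frac{m_i}9\cdot\frac{\lambda^2}{51h}\Big).
\]

\emph{The network.} The function $\psi_i:=\sigma\circ T_{M_i}$ vanishes on $(-\infty,0]$. Its breakpoints are the $2M_i-1$ zeros and the $M_i-1$ local maxima of $T_{M_i}$. These number $3M_i-2\le m_i$ and lie in $[0,1]$. All slopes of $\psi_i$ have magnitude at most $\beta^{-3}$. Hence $\psi_i$ is a linear combination of at most $m_i$ functions $\sigma(x-b)$ with $|b|\le1$, and the coefficients have magnitude at most $2\beta^{-3}$.

Suppose $F_i$ is computed by a network with $i$ layers and $(g+1)^{i-1}$ inputs, in which each first-layer node is $\sigma(x-b)$ for a single input $x$ and some $|b|\le1$. This holds for $i=1$. To obtain $F_{i+1}$, replace each input $x$ with
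\[
\beta^{-6}\Big(\psi_i(y)-\sum_{u=1}^g\psi_i(t_u)\Big).
\]
This creates a new first layer of the same form, with at most $(g+1)^im_i$ nodes. It multiplies the path number by at most $m_i$. The nodes of the former first layer now satisfy
\[
\|a\|_1+|b|\le2\beta^{-9}(g+1)m_i+1\le2(\lambda^2+1)\beta^{-10}+1\le\beta^{-11},
\]
and later layers are unchanged. Every node in the network for $F_k$ therefore satisfies $\|a\|_1+|b|\le\beta^{-11}$. Multiply all weights by $\beta^{11}$, and the biases of layer $j$ by $\beta^{11j}$. The result is a normalized network computing $f:=\beta^{11k}F_k$.

\emph{The degree.} Let $p/q$ be $\eps$-close to $f$, where $0<\eps\le\beta^{14k}$. Put $\tilde p:=\beta^{-11k}(p+2\eps q)$. On the cube,
\[
0\le F_k<\tilde p/q\le F_k+3\beta^{3k}\le F_k+\beta^2,
\]
so $\tilde pq$ is a witness for $F_k$. Its restriction to some line therefore has degree at least $D$. Thus $\tilde p$ or $q$ has degree at least $D/2$ in some variable, and the same is then true of $p$ or $q$.
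\end{proof}

\end{document}
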